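\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{Exploration and the Curse of Many Players\\ in Decentralized Actor-Critic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decentralized actor-critic dynamics of Maheshwari, Wu, Pai and Sastry, which converge to a super-level set of the potential in Markov potential games. We construct a two-state team game with $n$ players and $m$ actions per player in which every Nash equilibrium is optimal. For every exploration rate between $m^{-\Omega(n)}$ and order $n^{-2}$, with positive probability, the team's value swings forever between nearly its best and nearly its worst possible level, and the Nash gap exceeds a constant infinitely often. Conversely, for fixed $m$, an exploration rate of $2^{-O(n\log n)}$ always suffices for a small limiting gap. The cause is that each critic ignores its owner's exploration. We show that this also makes the dynamics in team games reproduce best-response learning in an arbitrary finite game.
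\end{abstract}

\section{Introduction}
Markov games describe players who act repeatedly in an environment whose state they control jointly. When the players cannot communicate, the simplest way to learn is for each of them to run a single-agent algorithm on her own rewards. Maheshwari, Wu, Pai and Sastry \cite{MWPS} analyzed such a scheme in Markov potential games (MPGs). Each player estimates a Q-function, moves her policy slowly toward a greedy action, and explores with a fixed probability $\theta_i$. They proved that if $\sum_i\theta_i<L\epsilon$, the policies converge almost surely to
\[
\Pi^*_\epsilon=\Big\{\pi:\ \Phi(\pi)\ge\min_{\pi'\in\NE(\epsilon)}\Phi(\pi')\Big\}.
\]
Here $\Phi$ is the potential and $\NE(\epsilon)$ is the set of $\epsilon$-Nash equilibria. The constant $L$ can be taken independent of the number of actions and of order $1/n$, where $n$ is the number of players. Under a further hypothesis, their Assumption 3, they deduce convergence to approximate equilibria, with an accuracy that is not quantified. This leaves the following question.

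\begin{quote}
\emph{Is the super-level set an artifact of the proof, and how little must the players explore in order to stay near equilibrium?}
\end{quote}

In this article, we show that the super-level set is not an artifact and that exploration must be exponentially rare in the number of players.
\begin{itemize}
\item[(i)] There is a two-state team game with $m$ actions per player in which the dynamics sweep almost the whole range of $\Phi$, and have a constant Nash gap infinitely often. One game serves for all common exploration rates from order $m^{1-\lfloor n/3\rfloor}$ to order $n^{-2}$, and it satisfies Assumption 3 of \cite{MWPS} (Theorem \ref{thm:lower}).
\item[(ii)] In team games, the dynamics can reproduce best-response learning in any finite game (Theorem \ref{thm:universal}). Hence the policies need not converge to a point, however small the exploration rate is.
\item[(iii)] An exponentially small exploration rate guarantees a small limiting Nash gap in every MPG, with no hypothesis on the equilibrium set (Theorem \ref{thm:upper}). For fixed $m$, this matches (i) up to a factor $\log n$ in the exponent.
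\item[(iv)] With one state, or with a critic that accounts for its owner's exploration, the limiting gap is $O(\sum_i\theta_i)$ (Proposition \ref{prop:on}). So the two states in (i) are necessary.
\end{itemize}

The mechanism is as follows. A player's critic sees the exploration of all other players but not her own. Teammates therefore disagree, by an amount of order $\theta$, about which state is better. In our game, one group pays a tiny price to move the team toward the first state, and another group pays a tiny price to move it back. These moves follow an exponentially long cycle of action profiles, so the prices add up to a constant. The loss is then recovered in a few large steps, and the descent starts again.

\subsection{Additional related works}
Maheshwari, Wu and Sastry \cite{MWS} extended the analysis of \cite{MWPS} to general-sum games through near-potential functions, following the static theory of \cite{COP}. When there are finitely many equilibria, they obtain convergence to a neighborhood of one of them, provided the perturbation is below an unspecified game-dependent threshold. These results are upper bounds. We know of no published lower bound for the limit set of these dynamics.

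Other decentralized algorithms avoid the phenomenon. The three-timescale dynamics of \cite{DAS} evaluate the exploring policy and have a limiting gap of order $\theta$ in team games. We use their effective game in Proposition \ref{prop:on}, whose one-state case is essentially contained in \cite{LC}. The proximal method of \cite{Ete} has finite-time guarantees that are polynomial in the number of players. Our lower bound thus concerns the dynamics of \cite{MWPS}, and not the learning problem itself.

Long chordless paths of action profiles give lower bounds on convergence time in potential games \cite{PPSC,APPS}, and the link with snake-in-the-box codes is made in \cite{APPS}. There the players climb the path and eventually converge. Here they are carried down it, and the failure is permanent. Our cycle is a simple circuit code in the sense of \cite{Sin}, and play follows it as in Shapley's example \cite{Sha}. The single-agent effect of ignoring one's own exploration is familiar from the cliff-walking example of \cite{SB}.

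Our upper bound follows the approach to biased gradient methods in \cite{TD,BLMP}, which rests on bounding the set of nearly critical values \cite{Yom}. We bound this set along an auxiliary curve, in the spirit of \cite{DK}, to obtain explicit constants on a product of simplices.

\subsubsection*{Outline}
Section \ref{sec:model} gives the model. Section \ref{sec:dyn} recalls the dynamics and presents the results, and Section \ref{sec:concl} concludes. The stochastic approximation estimates and two technical lemmas are proved in the appendix.

\section{Model}\label{sec:model}
A Markov game has players $1,\dots,n$, a finite state set $S$, finite action sets $A_i$, rewards $u_i(s,a)\in[-1,1]$, transition probabilities $P(s'|s,a)$, and a discount factor $\delta\in(0,1)$. We write $\Pi=\prod_i\Delta(A_i)^S$ for the set of stationary policy profiles and $V_i(s,\pi)$ for player $i$'s expected discounted reward from state $s$. Her Q-function and advantage function are
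\[
Q_i(s,a_i;\pi)=u_i(s,a_i,\pi_{-i})+\delta\sum_{s'}P(s'|s,a_i,\pi_{-i})V_i(s',\pi),\qquad \Gamma_i=Q_i-V_i .
\]

\begin{definition}[Markov potential game \cite{LOPP}]
The game is an MPG if there is a function $\Phi(s,\pi)$ such that, for all $s$ and $i$, every change of $\pi_i$ alone changes $\Phi(s,\cdot)$ and $V_i(s,\cdot)$ by the same amount. We write $\Phi(\pi)$ for the average of $\Phi(s,\pi)$ over $s$. A \emph{team game} has a common reward $u$ and a common value $V$, and we then take $\Phi=V$.
\end{definition}

\begin{definition}[Nash gap]
Let $\Gap(\pi)=\max_{i,s,\pi_i'}[V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi)]$ and $\NE(\epsilon)=\{\pi:\Gap(\pi)\le\epsilon\}$.
\end{definition}

Put $\Gamma^*(\pi)=\max_{i,s,a_i}\Gamma_i(s,a_i;\pi)$ and $\|\pi-\pi'\|=\max_s\sum_i\|\pi_i(s)-\pi_i'(s)\|_1$. We use three standard consequences of the performance difference and policy gradient formulas (see \cite{LOPP,MWPS}). First,
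\begin{equation}\label{eq:gap}
\Gamma^*\le\Gap\le\Gamma^*/(1-\delta).
\end{equation}
Second, $V_i$ and $Q_i$ are $(1-\delta)^{-2}$-Lipschitz in $\pi$. Third, in an MPG, $\Phi$ is smooth on $\Pi$ and
\begin{equation}\label{eq:grad}
\mathrm d\Phi=\sum_{i,s,a_i}\rho^\pi(s)\,\Gamma_i(s,a_i;\pi)\,\mathrm d\pi_i(s,a_i),
\end{equation}
where $\rho^\pi(s)\in[1/|S|,1/(1-\delta)]$ is the expected discounted number of visits to $s$ from a uniform initial state.

\section{Independent and Decentralized Learning Dynamics}\label{sec:dyn}

\subsection{Learning Dynamics}
We recall Algorithm 1 of \cite{MWPS}. Player $i$ has an exploration rate $\theta_i\in(0,1)$. Put $\bar\theta=\sum_i\theta_i$ and $\pi_i^\theta=(1-\theta_i)\pi_i+\theta_i\,\mathrm{Unif}(A_i)$. The initial policy $\pi^0$ is arbitrary and $q^0=0$. At stage $t$, player $i$ draws $a_i^t\sim\pi_i^{t,\theta}(s^t)$,\footnote{In \cite{MWPS} the very first action is drawn without exploration. This affects none of our arguments.} observes her reward and $s^{t+1}$, and sets
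\begin{align}
q_i^{t+1}(s^t,a_i^t)&=(1-\alpha_i^t)\,q_i^t(s^t,a_i^t)+\alpha_i^t\big[u_i(s^t,a^t)+\delta\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})\big],\label{eq:critic}\\
\pi_i^{t+1}(s^t)&=(1-\beta_i^t)\,\pi_i^t(s^t)+\beta_i^t\,\mathrm{br}_i^t .\label{eq:actor}
\end{align}
All other entries are unchanged. The distribution $\mathrm{br}_i^t$ is supported on maximizers of $q_i^t(s^t,\cdot)$, with ties broken by any fixed rule. We say that player $i$ \emph{selects} the actions in its support. The steps are $\alpha_i^t=\alpha_i(\tilde N_i)$ and $\beta_i^t=\beta_i(N)$, where $\tilde N_i$ and $N$ count the visits so far to $(s^t,a_i^t)$ and to $s^t$.

The following assumptions are in force throughout. They are implied by Assumptions 1 and 2 of \cite{MWPS}.

\begin{assumption}\label{as:P}
All transition probabilities are at least $\zeta>0$.
\end{assumption}

\begin{assumption}\label{as:step}
The sequences $\alpha_i(l),\beta_i(l)\in(0,1)$ are non-increasing and have infinite sums, and some power of each is summable. For all $i,j$, we have $\beta_i(l)/\alpha_j(l)\to0$ and $\sup_l\alpha_i(l)/\alpha_j(2l)<\infty$. Finally, $\Lambda:=\sup_{i,j,l}\beta_i(l)/\beta_j(2l)<\infty$.
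\end{assumption}

By \cite[Lemma 1]{MWPS}, or Lemma \ref{lem:track} below, almost surely
\begin{equation}\label{eq:barQ}
q_i^t-\bar Q_i(\cdot\,;\pi^t)\to0,\qquad\text{where }\ \bar Q_i(\cdot\,;\pi):=Q_i(\cdot\,;\pi_i,\pi_{-i}^\theta).
\end{equation}
Different players thus evaluate different policy profiles.

\subsection{Non-convergence Analysis}
Let $\Phi_{\min}$ and $\Phi_{\max}$ be the extreme values of $\Phi$ on all of $\Pi$, and let $\Delta\Phi=\Phi_{\max}-\Phi_{\min}$. Our main result is the following.

\begin{theorem}\label{thm:lower}
Fix $\delta,\gamma\in(0,1)$ and the step sizes. There are $\kappa,C>0$, depending only on $\delta,\gamma,\Lambda$, such that the following holds. For all $n\ge6$ and $m\ge2$ there is a team game with two states, $n$ players, $m$ actions per player, $\zeta=1/4$ and $\Delta\Phi\ge1/(4(1-\delta))$, in which every Nash equilibrium is optimal. For every common exploration rate $\theta$ with
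\begin{equation}\label{eq:range}
C\,m^{1-\lfloor n/3\rfloor}\le\theta\le\kappa/n^2,
\end{equation}
the event that
\begin{gather*}
\limsup_t\Gap(\pi^t)\ge\kappa,\\
\liminf_t\Phi(\pi^t)\le\Phi_{\min}+\gamma\Delta\Phi,\qquad \limsup_t\Phi(\pi^t)\ge\Phi_{\max}-\gamma\Delta\Phi
\end{gather*}
has positive probability from every initial policy. Moreover, there is an initial policy with $\Phi(\pi^0)\ge\Phi_{\max}-\gamma\Delta\Phi$ from which its probability tends to $1$ when the step sizes $\alpha_i(l+l_0),\beta_i(l+l_0)$ are used and $l_0\to\infty$.
\end{theorem}

In this game, the theorem of \cite{MWPS} applies with $\epsilon=O(n^2\theta)$, which can be exponentially small. Theorem \ref{thm:lower} shows that the level defining $\Pi^*_\epsilon$ cannot be raised by more than $\gamma\Delta\Phi$, and that $\Pi_\epsilon^*$ cannot be replaced by $\NE(\kappa/2)$.

Assumption 3 of \cite{MWPS} amounts to requiring that the largest Nash gap on $\Pi^*_\epsilon$ tends to $0$ with $\epsilon$. By compactness, this holds when all equilibria are optimal. So their corollary on approximate equilibria applies to our game, but it can promise a gap below $\kappa$ only at exponentially small exploration rates.

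The next result shows that common rewards place no restriction on how the policy at a given state moves.

\begin{theorem}\label{thm:universal}
Let $G=(G_i)$ be a finite normal-form game with $n\ge2$, $|A_i|\ge2$ and $|G_i|\le1$. There is a team game with the same players and actions and $n+2$ states, one of which is $s_*$, with the following property. For all exploration rates, step sizes and initial policies, almost surely, every action selected by player $i$ at $s_*$ at stage $t$ is an $o(1)$-best response in $G$ to $\pi_{-i}^{t,\theta}(s_*)$.
\end{theorem}

\begin{corollary}\label{cor:point}
Given the step sizes, there is a team game with two players, three actions and four states in which, for all sufficiently small $\theta_1,\theta_2$ and every $\pi^0$, the sequence $\pi^t$ fails to converge with positive probability.
\end{corollary}

We prove Theorem \ref{thm:lower} in three steps. Lemma \ref{lem:lock} removes the randomness. Lemma \ref{lem:cycle} gives conditions under which the actors follow a cycle forever. Lemma \ref{lem:game} verifies these conditions in our game.

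An \emph{$\eta$-accurate run} is a sequence of policies that obeys \eqref{eq:actor} for some states, selections and steps with the following properties: $\beta_i^t\le\eta$ and $\beta_i^t\le\Lambda\beta_j^t$; the steps at each state have infinite sum; and every selected action maximizes $\bar Q_i(s^t,\cdot\,;\pi^t)$ up to $\eta$.

\begin{lemma}\label{lem:lock}
Let $\mathcal P\subset\Pi$ and $\eta>0$. Consider the event that, from some stage on, $\pi^t$ stays within $\eta$ of an $\eta$-accurate run that starts in $\mathcal P$.
\begin{itemize}
\item[(a)] If $\pi^0\in\mathcal P$ and the step sizes are shifted by $l_0$, its probability tends to $1$ as $l_0\to\infty$.
\item[(b)] Suppose that, for some $\bar\pi$, the set $\mathcal P$ contains every profile in which each $\pi_i$ is an optimal policy against $\bar\pi_{-i}^\theta$. Then its probability is positive for every $\pi^0$.
\end{itemize}
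\end{lemma}

The proof is in Appendix \ref{app:lock}.

Call two action profiles \emph{adjacent} if they differ in exactly one player's action. Let $c_j$, $j\in\mathbb Z_K$, $K\ge5$, be distinct profiles such that $c_j$ and $c_{j'}$ are adjacent exactly when $j'=j\pm1$. Let $i_j$ be the player who moves from $c_j$ to $c_{j+1}$, and note that $i_j\ne i_{j-1}$. Suppose each player has a payoff $G_i(a)\in[-2,2]$ and a weight $W_i(a)\in[1/2,2]$. For a mixed profile $x$, define her value and the \emph{score} of her action $a_i$ by
\begin{equation}\label{eq:score}
v_i(x)=\frac{\E_x[W_iG_i]}{\E_x[W_i]},\qquad H_i(a_i;x)=\E_{a_{-i}\sim x_{-i}}\big[W_i(a)\,(G_i(a)-v_i(x))\big].
\end{equation}

\begin{lemma}\label{lem:cycle}
Let $D\in(0,1)$, let $\epsilon_0$ be small in terms of $D,\Lambda$, and let $\omega_0$ be small in terms of $D,\Lambda,\epsilon_0$. Suppose that
\begin{itemize}
\item[(C1)] a player who leaves the cycle by a unilateral deviation lowers her $G_i$ by at least $D$;
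\item[(C2)] $|G_i(c_{j+1})-G_i(c_j)|\le\omega_0$ for all $i,j$;
\item[(C3)] the gains $g_j=G_{i_j}(c_{j+1})-G_{i_j}(c_j)$ are positive, and $g_{j+1}\ge g_j/10$ for all $j$.
\end{itemize}
Let $x$ start at a point of the cycle and be updated as in \eqref{eq:actor}, with steps as in an $\eta$-accurate run and selections that maximize the scores up to $\eta$. If $\eta$ is small enough, then for every $j$ there are arbitrarily late time intervals on which
\begin{itemize}
\item[(a)] the law of the joint action is within total variation $2\epsilon_0$ of $c_{j+1}$;
\item[(b)] player $i_j$ gives probability at least $\epsilon_0/8$ to her action in $c_j$, whose score is at least $g_j/4$ below that of her action in $c_{j+1}$;
\item[(c)] her steps sum to at least $1/2$.
\end{itemize}
\end{lemma}

\begin{proof}
All constants in $O(\cdot)$ are absolute. Fix $j$, and put $i=i_j$ and $i'=i_{j-1}$. A player \emph{stays} if she takes her action in $c_j$. Player $i'$ \emph{retreats} if she takes her action in $c_{j-1}$, and player $i$ \emph{advances} if she takes her action in $c_{j+1}$. Let $y$ and $p$ be the probabilities that $x$ gives to retreating and advancing. Let $r$ be the total probability, summed over players, of all \emph{other} actions, meaning those of none of these three kinds. Let $c^*$ be the profile in which $i'$ retreats, $i$ advances and the rest stay. It is off the cycle, because it is adjacent to $c_{j-1}$ and $c_{j+1}$, and $K\ge5$.

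\emph{Step 1: scores.} We claim that when $y\le\epsilon_0$,
\begin{align}
H_h(\text{stay})-H_h(\text{other})&\ge(1-p)D/2-O(\omega_0+y+r)\quad\text{for every player }h,\label{eq:s1}\\
H_{i'}(\text{stay})-H_{i'}(\text{retreat})&\ge g_{j-1}/2-O(r),\label{eq:s2}\\
H_i(\text{advance})-H_i(\text{stay})&\ge g_j/2-O(y+r),\label{eq:s3}\\
H_i(\text{advance})-H_i(\text{stay})&\le 2g_j-yD/4+O(p+r).\label{eq:s4}
\end{align}
Moving a total probability $\sigma$ changes each score by $O(\sigma)$. So in each line we may set to zero those of $y,p,r$ that appear inside $O(\cdot)$.

For \eqref{eq:s1}, we have $v_h=G_h(c_j)+O(\omega_0)$, so staying scores $O(\omega_0)$. With probability at least $1-p$, the remaining players play as in $c_j$, and an other action then leaves the cycle and contributes at most $-D/2+O(\omega_0)$. Otherwise they play as in $c_{j+1}$, and it contributes at most $O(\omega_0)$ by (C1) and (C2).

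For \eqref{eq:s3}, the difference is
\[
W_i(c_{j+1})(G_i(c_{j+1})-v_i)+W_i(c_j)(v_i-G_i(c_j)),
\]
and $v_i$ lies between the two payoffs. So it is at least $g_j/2$.

For \eqref{eq:s2}, condition on player $i$'s action. The value $v_{i'}$ differs by $O(p(\omega_0+y))$ from its value at $p=0$, which lies between $G_{i'}(c_{j-1})$ and $G_{i'}(c_j)$. If $i$ stays, the previous computation gives a difference of at least $g_{j-1}/2-O(p(\omega_0+y))$. If $i$ advances, player $i'$ compares $c_{j+1}$ with $c^*$, and the difference is at least $D/2-O(\omega_0+y)$. The average is at least $(1-p)g_{j-1}/2+pD/4\ge g_{j-1}/2$.

For \eqref{eq:s4}, staying scores $0$ and $v_i=G_i(c_j)+O(y\omega_0)$. Advancing leads to $c_{j+1}$ with probability $1-y$ and to $c^*$ with probability $y$. It therefore scores at most $2g_j-yD/2+O(y\omega_0)$. The claim follows.

\emph{Step 2: one phase.} Suppose that at some time
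\begin{equation}\label{eq:entry}
y\le\epsilon_0,\qquad p+r\le\epsilon_1g_{j-1}.
\end{equation}
Here $\epsilon_1<1$ is an absolute constant, so small that \eqref{eq:entry} makes the error terms in \eqref{eq:s2} and \eqref{eq:s4} at most $\min(g_{j-1},g_j)/4$. This is possible by (C3). \emph{Phase $j$} runs from that time until $p\ge1-\epsilon_0$.

We show by induction that, during the phase, no player selects a retreat or an other action. While this holds, $y$ and $r$ do not increase, so \eqref{eq:s2} excludes retreats. Until $i$ first selects an advance, \eqref{eq:entry} persists, and the right side of \eqref{eq:s1} is at least $D/4-O(\omega_0+\epsilon_0)$. By \eqref{eq:s4}, the first such selection requires
\begin{equation}\label{eq:first}
y\le10g_j/D .
\end{equation}
Afterwards, the right side of \eqref{eq:s1} is therefore at least $\epsilon_0D/2-O(\omega_0/D)$. Both bounds exceed $\eta$, which completes the induction.

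The phase ends. Otherwise $y+r\to0$, so by \eqref{eq:s3} player $i$ would eventually only advance, and $p$ would tend to $1$.

\emph{Step 3: the next phase.} From the first advance to the end of the phase, $1-p$ falls from at least $1/2$ to at most $\epsilon_0$. A step $\beta$ multiplies it by at least $1-\beta\ge e^{-2\beta}$. So the steps of every player over this period sum to at least $\frac1{2\Lambda}\log\frac1{2\epsilon_0}$. At the end of the phase, by \eqref{eq:entry} and \eqref{eq:first},
\[
y+r\le(2\epsilon_0)^{1/(2\Lambda)}\cdot20g_j/D\le\epsilon_1g_j .
\]
The quantities $y',p',r'$ for the index $j+1$ satisfy $p'+r'=y+r$ and $y'\le\epsilon_0$. Thus \eqref{eq:entry} holds for $j+1$. It holds initially for some index, so the phases succeed one another forever.

Finally, phase $j+1$ begins with $y'\ge(1-\eta)\epsilon_0-r\ge\epsilon_0/2$. Take the part of that phase on which $y'\ge\epsilon_0/8$. By \eqref{eq:first}, no advance is selected on it. Hence \eqref{eq:entry} gives (a), and \eqref{eq:s2} gives (b). Since $y'$ falls by a factor of at least $4$, the steps of $i_j$ sum to at least $\log2$, which gives (c).
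\end{proof}

\paragraph{The game.}
Put $D=\gamma/30$. Take $\epsilon_0$ and $\omega_0$ from Lemma \ref{lem:cycle} with $D/2$ in place of $D$, and with $\epsilon_0/D$ small. Let $\omega\le\omega_0$ be a small multiple of $\delta D$. Then choose $\kappa$ small and $C$ large in terms of all these constants.

Actions are elements of $\mathbb Z_m$. Let $k=\lfloor n/3\rfloor-1$ and $K=3m^k$. Of the players, $3k$ form the \emph{core}, which is split into three \emph{registers} of $k$ players. The remaining three to five players are \emph{guards}, whose only purpose is to make all equilibria optimal.

List $\mathbb Z_m^k$ cyclically as $(\chi_l)$ so that consecutive words differ in one coordinate. For example, take $\chi_l=(l_1-l_2,\dots,l_{k-1}-l_k,l_k)$, where $l_1,\dots,l_k$ are the base-$m$ digits of $l$, least significant first. Define core profiles
\[
c_{3l}=(\chi_l,\chi_l,\chi_l),\qquad c_{3l+1}=(\chi_{l+1},\chi_l,\chi_l),\qquad c_{3l+2}=(\chi_{l+1},\chi_{l+1},\chi_l).
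\]
Each register holds each word for exactly three consecutive indices. Therefore profiles two steps apart differ in two actions, and
\begin{equation}\label{eq:spread}
\text{profiles at least three steps apart differ in at least three actions.}
\end{equation}

For $0\le j\le K$, let
\[
L_j=1-(1-\omega)^j-j\lambda,\qquad\lambda=\big(1-(1-\omega)^K\big)/K\le\min(\omega,1/K).
\]
This sequence is concave, $L_0=L_K=0$, and $0\le L_j\le1$. It rises quickly and then falls slowly. Give each core profile a level $\ell$ and a weight $w$ as follows.
\begin{itemize}
\item On the cycle, $\ell(c_j)=(L_j-1)/2-D$, and $1/w(c_{3l+p})=1+p\delta/8$ for $p=0,1,2$.
\item If $a$ is off the cycle but adjacent to it, fix an adjacent $c_j$ and put $\ell(a)=\ell(c_j)-D$ and $w(a)=1$.
\item For all other $a$, put $\ell(a)=-1/2$ and $w(a)=1$.
\end{itemize}
Thus $-1/2-2D\le\ell\le-D$. For a guard $h$, put $f_h=\one[a_h\ne0]$. Let $|f|=\sum_hf_h$, and
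\[
\phi=(1+\delta/30)^{|f|},\qquad\psi=(1-|f|/K^2)\,\one[f_h=0\text{ for some }h].
\]
The states are $s_*$ and $z$. Let $\#a$ be the number of players in the third register whose action is not $0$. Define
\begin{align*}
u(s_*,a)&=w\,\phi\,\ell\,\psi,& P(z|s_*,a)&=\tfrac12+(w\phi-1)/\delta,\\
u(z,a)&=-6D\,(1-2^{-\#a}),& P(z|z,a)&=\tfrac12 .
\end{align*}
Since $|w\phi-1|\le\delta/4$, rewards lie in $[-1,0]$ and transition probabilities lie in $[1/4,3/4]$. The game does not depend on $\theta$.

For any policy $\sigma$, put $b=-u(z,\sigma)$ and $v=V(s_*,\sigma)-V(z,\sigma)$. Subtracting the Bellman equations of the two states gives
\begin{gather}
\Gamma_i(s_*,a_i;\sigma)=\E_{\sigma_{-i}}[w\phi\,(\ell\psi-v)]+b,\label{eq:adv}\\
v=\frac{\E[w\ell]}{\E[w]}\cdot\frac{\E[\phi\psi]}{\E[\phi]}+\frac{b}{\E[w]\,\E[\phi]},\qquad 2(1-\delta)\Phi(\sigma)=v-2b,\label{eq:v}
\end{gather}
where the expectations are over the actions at $s_*$. Also $V(z,\sigma)=\delta\Phi(\sigma)-b$. So for fixed $b$, the values of both states increase with $v$.

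Let $\mathcal Q$ be the set of policies in which the third register plays $0$ at $z$ and the guards play $0$ at $s_*$.

\begin{lemma}\label{lem:game}
Let $\theta$ satisfy \eqref{eq:range}, let $\pi\in\mathcal Q$, and let $x$ be the mixed profile of the core at $s_*$.
\begin{itemize}
\item[(a)] For the third register at $z$ and for the guards at $s_*$, action $0$ maximizes $\bar Q_i$ by a positive margin that does not depend on $\pi$.
\item[(b)] For core players, $\bar Q_i(s_*,a_i;\pi)$ equals the score \eqref{eq:score} plus a term independent of $a_i$. The functions $G_i,W_i$ do not depend on $\pi$. They satisfy (C1)--(C3) with $D/2$ in place of $D$, and $g_0\ge\omega/2$.
\end{itemize}
\end{lemma}

\begin{proof}
We apply \eqref{eq:adv} and \eqref{eq:v} to $\sigma=(\pi_i,\pi_{-i}^\theta)$, and write $b_i$ for the resulting $b$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. By \eqref{eq:range}, $1/K\le\theta/C$.

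(a) At $z$, the transitions do not depend on the actions, and the reward is strictly decreasing in $\#a$. This gives the first claim.

Now let a guard $i$ switch from $0$ to another action at $s_*$. Then $\psi=0$ requires at least two other guards to explore, and otherwise $\psi=1-O(\theta^2)$. So the first term of $v$ changes by $O(\theta^2)$. The second term falls by $\Omega(\delta D\theta)$, because $b_i\ge D\theta$ and $\E[\phi]$ is multiplied by $1+\delta/30$. Hence $v$ falls by $\Omega(\delta D\theta)$. By \eqref{eq:adv}, the advantage of the new action is this change times a weight of at least $3/4$.

(b) For a core profile $a$, let $\E^i_a$ denote expectation when the core plays $a$, the guards play $0$, and everyone except $i$ explores. Put
\[
W_i(a)=\E_a^i[w\phi],\qquad G_i(a)=\big(\E^i_a[w\phi\ell\psi]+b_i\big)/W_i(a).
\]
Then $v=v_i(x)$, and \eqref{eq:adv} is the score. Since $G_i=\ell+O(n\theta)$, conditions (C1) and (C2) follow from \eqref{eq:spread} and $|\ell(c_{j+1})-\ell(c_j)|\le\omega/2$.

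For (C3), we expand to first order in $\theta$. Two or more players explore with probability $O(n^2\theta^2)$, and one exploring guard changes $\psi$ by at most $K^{-2}$. Let $k_i=k-1$ if $i$ is in the third register, and $k_i=k$ otherwise. Then
\begin{gather*}
G_i(a)=\ell(a)+\theta\,\frac{B_i(a)}{w(a)}+O(n^2\theta^2),\\
B_i(a)=3Dk_i\frac{m-1}m+\frac1m\sum_{a'}w(a')\big(\ell(a')-\ell(a)\big).
\end{gather*}
The first term of $B_i$ comes from $b_i$. The sum runs over the $(3k-1)(m-1)$ profiles obtained from $a$ by changing the action of one core player other than $i$.

Take $i=i_j$ and $a\in\{c_j,c_{j+1}\}$. Exactly one such $a'$ lies on the cycle, and it contributes $O(\omega)$ to the sum. Every other $a'$ contributes $\ell(c_{j'})-\ell(a)-D$, where $c_{j'}$ is the point fixed for $a'$. By \eqref{eq:spread}, $c_{j'}$ is within two steps of $a$. If $c_{j'}\ne a$, then $a'$ differs from $a$ in a coordinate in which $c_{j'}$ also differs from $a$. At most $4m$ profiles $a'$ are of this kind, and each contributes $-D+O(\omega)$. The rest contribute exactly $-D$. Therefore
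\[
B_i(a)=\frac Dm\big[(3k_i-3k+1)(m-1)+1\big]+O(\omega)=
\begin{cases}D+O(\omega)&\text{in registers 1 and 2,}\\ -(2-3/m)D+O(\omega)&\text{in register 3.}\end{cases}
\]
The two signs are opposite, which is what drives the descent. A move in register 1 or 2 raises $1/w$ by $\delta/8$, and a move in register 3 lowers it by $\delta/4$. So for $0\le j<K$,
\[
g_j=\tfrac12\omega(1-\omega)^j-\tfrac12\lambda+\mu_j\,\delta D\theta+O(\omega\theta+n^2\theta^2),\qquad\mu_j\in[\tfrac18,\tfrac12].
\]
By the choice of $\omega$, $\kappa$ and $C$, the term $\lambda/2$ and the error term total at most $\delta D\theta/16$. Hence $g_j-\frac12\omega(1-\omega)^j$ lies between $\delta D\theta/16$ and $9\delta D\theta/16$. This gives (C3), including the step from $j=K-1$ to $j=0$, and it gives $g_0\ge\omega/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Equilibria.} In an equilibrium, the third register plays $0$ at $z$, so $b=0$. In \eqref{eq:v}, the factor $\E[w\ell]/\E[w]$ is negative. Since $\phi$ is a product, $\E[\phi\psi]/\E[\phi]$ is the mean of $\psi$ under a product law whose $h$-th marginal increases with the probability that $f_h=1$. The function $\psi$ is strictly decreasing in each $f_h$. So every guard has $f_h=1$ surely. Then $V\equiv0$, which is optimal because rewards are non-positive.

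\emph{Range.} Put $\widehat\Phi=2(1-\delta)\Phi$. By \eqref{eq:v} and $0\le b\le6D$, we have $\widehat\Phi\ge-1/2-14D$ on $\Pi$. Let $\mathcal P\subset\mathcal Q$ consist of the policies whose core plays some $c_j$ at $s_*$. There $\widehat\Phi=\ell(c_j)$. Since $\ell(c_0)=-1/2-D$, the range of $\widehat\Phi$ has length at least $1/2$. Under \eqref{eq:range}, $K\ge C$ is large, so $\ell(c_j)\ge-2D$ for $j=\lfloor DK\rfloor$. A policy of $\mathcal P$ with this $j$ serves as $\pi^0$ in the last assertion.

\emph{Accurate runs.} Let $\eta$ be small, and suppose that $\pi^t$ stays within $\eta$ of an $\eta$-accurate run from $\mathcal P$. By Lemma \ref{lem:game}, the run remains in $\mathcal Q$, and Lemma \ref{lem:cycle} applies to the core at the visits to $s_*$. By Lemma \ref{lem:cycle}(a), $\widehat\Phi(\pi^t)$ comes within $D$ of every $\ell(c_j)$ infinitely often. So its lower limit is at most $-1/2$ and its upper limit is at least $-3D$. As $14D\le\gamma/2$, both claims about $\Phi$ follow.

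Next, apply Lemma \ref{lem:cycle}(b) with $j=0$, and use $|\bar Q_i-Q_i|\le2n\theta/(1-\delta)^2$. Infinitely often, $\pi^t$ gives probability at least $\epsilon_0/16$ to an action whose true Q-value is at least $\omega/16$ below that of another action. By \eqref{eq:gap}, $\Gap(\pi^t)\ge\epsilon_0\omega/256\ge\kappa$ at these stages.

\emph{Probabilities.} It remains to check the hypothesis of Lemma \ref{lem:lock}(b). Take $\bar\pi\in\mathcal P$ with the core at $c_0$. In optimal policies against $\bar\pi^\theta_{-i}$, the third register plays $0$ at $z$, and the guards play $0$ at $s_*$ by the proof of Lemma \ref{lem:game}(a). A core player maximizes $v$, which is a weighted mean of the numbers $G_i(a_i,c_{0,-i})$. By (C1) and (C3), the unique maximizer is her action in $c_1$. So all such profiles lie in $\mathcal P$.
\end{proof}

The bad stages can make up a constant fraction of the time. Suppose $\beta_i(l)=1/(l+1)$. By Lemma \ref{lem:cycle}(c), a late bad interval ending at stage $T$ contains a third of all visits to $s_*$ so far, and hence at least $T/24$ stages. So $\limsup_T\frac1T\sum_{t\le T}\Gap(\pi^t)\ge\kappa/24$ with positive probability.

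\begin{proof}[Proof of Theorem \ref{thm:universal}]
Fix an action $0$ in each $A_i$. The states are $s_*,z_0,z_1,\dots,z_n$. The reward at $z_i$, $i\ge1$, is $-\prod_{j\ne i}\one[a_j\ne0]$, and the reward at $s_*$ and $z_0$ is zero. From each of $z_0,\dots,z_n$ the next state is uniform. From $s_*$, the game stays with probability $1/(n+2)$, and
\[
P(z_i|s_*,a)=\frac{1-G_i(a)/(2n)}{n+2}\quad(i\ge1),\qquad P(z_0|s_*,a)=\frac{1+\sum_iG_i(a)/(2n)}{n+2}.
\]
Because the others explore, each player $j\ne i$ prefers $0$ at $z_i$ by a fixed positive margin. By \eqref{eq:barQ}, $\pi_j^t(z_i,0)\to1$.

Player $i$ ignores her own exploration. So her evaluation of the reward at $z_j$ tends to $0$ for $j\ne i$, while at $z_i$ it tends to $-\lambda_i$, where $\lambda_i=\prod_{j\ne i}\theta_j(1-1/|A_j|)>0$. The states $z_0,\dots,z_n$ have the same transitions, so their values differ only by these rewards. Up to a term independent of $a_i$,
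\[
\bar Q_i(s_*,a_i;\pi^t)=\frac{\delta\lambda_i}{2n(n+2)}\,G_i\big(a_i,\pi_{-i}^{t,\theta}(s_*)\big)+o(1).
\]
The theorem now follows from \eqref{eq:barQ}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
In $\mathbb Z_3^2$, take the six-cycle $(j,j)\to(j+1,j)\to(j+1,j+1)$, and take $\omega_0$ from Lemma \ref{lem:cycle} with $D=1/2$. Let $(G_1,G_2)$ be $(1-\omega_0/2,1)$ at $(j,j)$, $(1,1-\omega_0/2)$ at $(j+1,j)$, and $(0,0)$ elsewhere. For small exploration rates, these payoffs satisfy (C1)--(C3) after averaging over the opponent's exploration.

In the game of Theorem \ref{thm:universal}, let $\mathcal P$ consist of the policies that play a point of the cycle at $s_*$ and in which each player $j$ plays $0$ at $z_{3-j}$. Along an $\eta$-accurate run from $\mathcal P$ with $\eta$ small, the $o(1)$ term above is zero. So Lemma \ref{lem:cycle} applies with $W_i=1$. Lemma \ref{lem:lock}(b) applies with any $\bar\pi\in\mathcal P$.
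\end{proof}

\subsection{Convergence Analysis}
We now show that an exponentially small exploration rate is enough. Put
\[
d=|S|\sum_i|A_i|,\qquad M=(2/\zeta)\Lambda^{\lceil\log_2(4/\zeta)\rceil}.
\]

\begin{theorem}\label{thm:upper}
In every MPG, if $\bar\theta\le1$, then almost surely
\[
\limsup_t\Gap(\pi^t)\le\frac{51M^2(2n+3)^{6d}}{(1-\delta)^5}\sqrt{\bar\theta\log(e/\bar\theta)} .
\]
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} immediately give the following.

\begin{corollary}
Fix $\delta$, $m\ge2$, the step sizes, and a sufficiently small $\epsilon>0$. Consider all two-state MPGs with $n$ players, $m$ actions per player and $\zeta=1/4$. Let $\theta^*(n)$ be the largest number such that every common rate $\theta<\theta^*(n)$ gives $\limsup_t\Gap(\pi^t)\le\epsilon$ almost surely in all of them. Then
\[
2^{-O(n\log n)}\le\theta^*(n)\le2^{-\Omega(n)} .
\]
\end{corollary}

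The \emph{on-policy variant} of the dynamics replaces $\pi_i^t$ by $\pi_i^{t,\theta}$ in \eqref{eq:critic}.

\begin{proposition}\label{prop:on}
In an MPG, suppose that $|S|=1$ or that all players use the on-policy variant. Then $\limsup_t\Gap(\pi^t)\le4\bar\theta/(1-\delta)^2$ almost surely.
\end{proposition}

Both results rest on the next two lemmas, which are proved in Appendices \ref{app:sard} and \ref{app:osc}.

\begin{lemma}\label{lem:sard}
In an MPG, for $0<\epsilon\le1$, the set $\Phi(\{\Gamma^*\le\epsilon\})$ has Lebesgue measure at most
\[
F(\epsilon):=2d\,(2n+3)^{10d}(1-\delta)^{-2}\,\epsilon\log(e/\epsilon).
\]
\end{lemma}

For an interval $J$ of stages, put $\tau(J)=\sum_{t\in J}\beta_1(t)$. By Lemma \ref{lem:track}, almost surely, the following holds for every $\eta>0$ from some stage on, for all $i$ and $s$:
\begin{equation}\label{eq:clock}
\beta_i^t\le M\beta_1(t),\qquad\sum_{t\in J:\,s^t=s}\beta_i^t\ge\tau(J)/M\quad\text{whenever }\tau(J)\ge\eta .
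\end{equation}

\begin{lemma}\label{lem:osc}
In an MPG, let $\pi^t$ obey \eqref{eq:actor} with steps that have this property. Suppose that eventually every selected action maximizes $Q_i(s^t,\cdot\,;\pi^t)$ up to $\xi>0$, and that $\epsilon:=4dM^2\xi/(1-\delta)\le1$. Then
\[
\limsup_t\Gamma^*(\pi^t)^2\le64dM^2(1-\delta)^{-2}F(\epsilon).
\]
In particular, if the selection errors tend to zero, then $\Gap(\pi^t)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We have $|\bar Q_i-Q_i|\le2\bar\theta/(1-\delta)^2$. By \eqref{eq:barQ}, we may take $\xi=5\bar\theta/(1-\delta)^2$, so that $\epsilon=20dM^2\bar\theta/(1-\delta)^3\ge\bar\theta$. Lemma \ref{lem:osc} gives
\[
\limsup_t\Gamma^*(\pi^t)^2\le2560\,d^3M^4(2n+3)^{10d}(1-\delta)^{-7}\,\bar\theta\log(e/\bar\theta).
\]
If $\epsilon>1$, the same bound follows from $\Gamma^*\le2/(1-\delta)$. Now use \eqref{eq:gap} and $d^{3/2}\le(2n+3)^d$.
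\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:on}]
Consider the game in which each action of player $i$ is replaced by a uniform one with probability $\theta_i$. Its values are $V_i(s,\pi^\theta)$, so it is an MPG. Its Q-functions are $(1-\theta_i)Q_i(s,a_i;\pi^\theta)$, up to terms independent of $a_i$.

The on-policy critic tracks $Q_i(\cdot\,;\pi^{t,\theta})$ by Lemma \ref{lem:track}. When $|S|=1$, so does the original critic, up to a term independent of $a_i$. By Lemma \ref{lem:osc}, the Nash gap in the new game tends to zero. The values of the two games differ by at most $2\bar\theta/(1-\delta)^2$.
\end{proof}

\section{Conclusions}\label{sec:concl}
The super-level set found in \cite{MWPS} reflects the true long-run behavior of their dynamics. With two states and common rewards, the exploration rate that guarantees a small Nash gap is exponentially small in the number of players. Evaluating the exploring policy removes this dependence.

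Several questions remain. Theorem \ref{thm:lower} assumes a common exploration rate, and it gives positive or high probability rather than probability one. Our two bounds differ by a factor $\log n$ in the exponent. For fixed $n$, the lower bound on $1/\theta$ is polynomial in the number of actions, while the upper bound is exponential.

\appendix
\section{Uniform Two-timescale Estimates}
We need a form of \eqref{eq:barQ} that is uniform in the starting configuration. The arguments are of the usual lock-in type \cite{Ben,Bor}.

We treat three processes at once: the original dynamics, the on-policy variant, and the \emph{frozen process}, which uses \eqref{eq:critic} and \eqref{eq:actor} but draws all actions from a fixed policy $\bar\pi^\theta$. Let $Q_i^\circ(\pi)$ denote $\bar Q_i(\cdot\,;\pi)$, $Q_i(\cdot\,;\pi^\theta)$ and $Q_i(\cdot\,;\pi_i,\bar\pi^\theta_{-i})$, respectively. In all three processes, $\|q_i^t\|_\infty\le1/(1-\delta)$ by induction.

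Put $\nu=\zeta\min_i\theta_i/|A_i|$. Call stage $t$ \emph{balanced} if all state counters lie in $[\zeta t/2,t]$ and all state-action counters lie in $[\nu t/2,t]$.

\begin{lemma}\label{lem:track}
Fix $\eta>0$. Start any of the three processes at a balanced stage $t_0$, with any policy and any critics bounded by $1/(1-\delta)$. With probability tending to $1$ as $t_0\to\infty$, uniformly in the starting configuration, there is $t_1\ge t_0$ such that
\begin{itemize}
\item[(i)] $\|\pi^{t_1}-\pi^{t_0}\|\le\eta$;
\item[(ii)] $\|q_i^t-Q_i^\circ(\pi^t)\|_\infty\le\eta$ for all $i$ and all $t\ge t_1$;
\item[(iii)] \eqref{eq:clock} holds from $t_1$ on.
\end{itemize}
For a process started at stage $0$, almost surely all large stages are balanced. Hence, almost surely, for every $\eta$ there is $t_1$ for which (ii) and (iii) hold.
\end{lemma}

\begin{proof}
Constants may depend on the game, the exploration rates and the step sizes. Given the past, each state occurs with probability at least $\zeta$, and each pair $(s,a_i)$ with probability at least $\nu$. Azuma's inequality shows that large stages are balanced. It also shows that, with probability $1-o(1)$, the counters are at least $\zeta t/4$ and $\nu t/4$, respectively, for all $t\ge t_0$. On this event, Assumption \ref{as:step} gives
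\[
\beta_1(t)/\Lambda\le\beta_i^t\le\Lambda^{\lceil\log_2(4/\zeta)\rceil}\beta_1(t),\qquad\alpha_i^t=\Theta(\alpha_1(t)).
\]
We stop all martingales below at the first violation of the counter bounds.

Let $\sigma$ be $\alpha_1$ or $\beta_1$, let $X_t=O(\sigma(t))$ be martingale differences, and fix $T,\epsilon>0$. By the maximal Azuma inequality, the probability that $|\sum_JX|>\epsilon$ for some interval $J$ that begins at $t$ and has $\sum_J\sigma\le T$ is at most $2\exp(-\Omega(\epsilon^2/(T\sigma(t))))$. This is summable in $t$, because a power of $\sigma$ is summable. So, with probability $1-o(1)$, no such interval begins at any $t\ge t_0$.

Apply this to the centered variables $\beta_1(t)\one[s^t=s]$, with $T=3\eta$ and $\epsilon=\zeta\eta/2$. Any interval with $\tau(J)\ge\eta$ splits into pieces with $\tau\in[\eta,3\eta]$. Thus $\sum_{t\in J:s^t=s}\beta_1(t)\ge\zeta\tau(J)/2$, which gives (iii).

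Now fix a small $h$, and cut the stages into blocks with $\sum\alpha_1(t)\in[h,2h]$. Given the past and $(s^t,a_i^t)$, the bracket in \eqref{eq:critic} has mean $(\mathcal T_i^{\pi^t}q_i^t)(s^t,a_i^t)$. Here $\mathcal T_i^\pi$ is a $\delta$-contraction in the sup norm, Lipschitz in $\pi$ on bounded sets, with fixed point $Q_i^\circ(\pi)$. Use the martingale bound with $\epsilon=h^2$. In every block, the steps at each coordinate $(s,a_i)$ then sum to some $\Sigma=\Theta(h)$, and the accumulated noise is at most $h^2$. Within a block, $q$ moves by $O(h)$, and for large $t_0$, $\pi$ moves by at most $h^2$. So the block changes that coordinate by
\[
\Sigma\cdot(\mathcal T_i^\pi q_i-q_i)(s,a_i)+O(h^2),
\]
where $q$ and $\pi$ are taken at the start of the block.

The error $\mathcal E=\|q_i-Q_i^\circ(\pi)\|_\infty$ therefore satisfies $\mathcal E'\le(1-\Omega(h))\mathcal E+O(h^2)$ from one block to the next. After a number of blocks that does not depend on $t_0$, it is $O(h)$ and remains so. This gives (ii). During these first blocks, the movement of $\pi$ tends to zero as $t_0\to\infty$, since $\beta_1/\alpha_1\to0$. This gives (i).
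\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Lemma \ref{lem:sard}}\label{app:sard}
We use Milnor's bound \cite{Mil}: a subset of $\mathbb R^N$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{N-1}$ connected components.

We may assume that $\Pi$ is not a point, and we work in affine coordinates on it. Let $p_1,\dots,p_{2d}$ be the functions $\pi_i(s,a_i)$ and $2\epsilon-\Gamma_i(s,a_i;\pi)$, and let $U\subset\Pi$ be the open set where all of them are positive. The set $\{\Gamma^*\le\epsilon\}$ lies in the closure of $U$.

Fix a reference policy, and let $\pi^{[i]}$ agree with $\pi$ for players $1,\dots,i$ and with the reference policy for the rest. Up to a constant,
\begin{equation}\label{eq:tele}
\Phi(\pi)=\frac1{|S|}\sum_{i,s}\big[V_i(s,\pi^{[i]})-V_i(s,\pi^{[i-1]})\big].
\end{equation}
So $\Phi$ is rational, and $\Phi(U)$ is a finite union of intervals and points. It suffices to bound the measure of $\Phi(U)$.

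\emph{A curve that meets almost every level.} Put $\Psi=\sum_j\log p_j$. By Sard's theorem, the map $(\pi,t)\mapsto t\nabla\Phi-\nabla\Psi$ on $U\times\mathbb R$ has a regular value $o$. Its preimage $\mathcal C$ is a smooth one-dimensional manifold. Let $\lambda\in\Phi(U)$ be a regular value of $\Phi|_U$. Since $\Psi\to-\infty$ at the boundary of $U$, the function $\Psi+\langle o,\cdot\rangle$ attains its maximum on $U\cap\{\Phi=\lambda\}$. The maximizer and its Lagrange multiplier form a point of $\mathcal C$. Hence the measure of $\Phi(U)$ is at most $\int_{\mathcal C}|\mathrm d\Phi|$.

\emph{Counting points on the curve.} Introduce the at most $3d$ values $V_i(s,\pi)$, $V_i(s,\pi^{[i]})$ and $V_i(s,\pi^{[i-1]})$ as variables $v$. They are determined by Bellman equations $E_l(\pi,v)=0$ of degree at most $n+1$, whose Jacobian in $v$ is invertible on $\Pi$. In the variables $(\pi,v)$, $\Phi$ is affine by \eqref{eq:tele}, and each $p_j$ has degree at most $n$. With further variables $y_j$ and $\mu_l$, consider the system
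\[
E_l=0,\qquad y_j^2p_j=1,\qquad t\nabla\Phi-\sum_jy_j^2\nabla p_j-\sum_l\mu_l\nabla E_l=(o,0),
\]
where the gradients are in $(\pi,v)$. The second group of equations forces all $p_j>0$. The $v$-components of the last equation determine $\mu$, and by the chain rule its $\pi$-components then say that $(\pi,t)\in\mathcal C$. So the solution set projects onto $\mathcal C$. The system has at most $10d$ variables and degree at most $n+2$.

Fix $(i,s,a_i)$. For almost every $p\in(0,1)$, the slice $\mathcal C\cap\{\pi_i(s,a_i)=p\}$ is discrete, by Sard's theorem. Add this equation to the system. The solution set then has at least as many components as the slice has points. So the slice has at most $(2n+3)^{10d}$ points.

\emph{Integration.} We have $\sum_{a_i}\pi_i(s,a_i)\Gamma_i(s,a_i;\pi)=0$. So on $U$, $\pi_i(s,a_i)|\Gamma_i(s,a_i;\pi)|\le2\epsilon$. Also $|\Gamma_i|\le2/(1-\delta)$. By \eqref{eq:grad} and the area formula, applied to each of the $d$ coordinates,
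\[
\int_{\mathcal C}|\mathrm d\Phi|\le\frac{2d\,(2n+3)^{10d}}{(1-\delta)^2}\int_0^1\min(1,\epsilon/p)\,\mathrm dp=F(\epsilon).\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:osc}}\label{app:osc}
By \eqref{eq:grad} and Taylor's formula, for all large $t$,
\[
\Phi(\pi^{t+1})-\Phi(\pi^t)\ge\frac1{|S|}\sum_i\beta_i^t\max_{a_i}\Gamma_i(s^t,a_i;\pi^t)-\frac{2nM\xi}{1-\delta}\beta_1(t).
\]
Each maximum is non-negative. In one stage, each advantage changes by at most $R\beta_1(t)$, where $R=4nM/(1-\delta)^2$. So by \eqref{eq:clock} and $n|S|\le d$, for each fixed $\eta$ and every late interval $J=[t,t')$ with $\tau(J)\ge\eta$,
\begin{equation}\label{eq:window}
\Phi(\pi^{t'})-\Phi(\pi^t)\ge\frac{\tau(J)}{M|S|}\Big(\Gamma^*(\pi^t)-R\tau(J)-\frac\epsilon2\Big).
\end{equation}

Let $I$ be the open interval between the lower and upper limits of $\Phi(\pi^t)$. We claim that $I$ lies in the compact set $\Phi(\{\Gamma^*\le\epsilon\})$. Otherwise some $[\lambda-\rho,\lambda+\rho]\subset I$ with $\rho>0$ misses that set. Cut the late stages into blocks with $\tau\in[h,2h]$, where $h$ is so small that $2Rh\le\epsilon/2$ and $\Phi$ varies by less than $\rho$ on a block. Some block starts with $\Phi\ge\lambda$. If a block starts in $[\lambda,\lambda+\rho]$, it ends no lower, by \eqref{eq:window}. If it starts above $\lambda+\rho$, it ends above $\lambda$. So $\Phi$ stays above $\lambda-\rho$ from then on, a contradiction. By Lemma \ref{lem:sard}, $I$ has length at most $F(\epsilon)$.

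Now suppose that $\Gamma^*(\pi^t)\ge g\ge2\epsilon$ infinitely often. Apply \eqref{eq:window} at these stages with $\tau(J)\in[g/(8R),g/(4R)]$. Each time, $\Phi$ rises by at least $g^2/(16RM|S|)$. Hence
\[
g^2\le16RM|S|\,F(\epsilon)\le64dM^2(1-\delta)^{-2}F(\epsilon).
\]
The right side also exceeds $(2\epsilon)^2$, so the bound follows. For the last assertion, let $\xi\to0$ and use \eqref{eq:gap}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:lock}}\label{app:lock}
Let $\eta'$ be much smaller than $\eta$. Suppose that $t_0$ is large and balanced, that $\pi^{t_0}$ is within $\eta'$ of some $\hat\pi\in\mathcal P$, and that the conclusions of Lemma \ref{lem:track} hold with $\eta'$. Put $\hat\pi^{t_1}=\hat\pi$, and update $\hat\pi^t$ with the same states, selections and steps as $\pi^t$. These updates do not increase distances, so $\|\hat\pi^t-\pi^t\|\le2\eta'$ for all $t\ge t_1$. Thus $q_i^t$ is within $\eta'+2\eta'/(1-\delta)^2$ of $\bar Q_i(\cdot\,;\hat\pi^t)$, and $(\hat\pi^t)$ is an $\eta$-accurate run.

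(a) Shifting the step sizes by $l_0$ is the same as starting at stage $l_0$ with all counters equal to $l_0$. This stage is balanced, so Lemma \ref{lem:track} applies.

(b) Run the frozen process from $\pi^0$. Each player faces a fixed Markov decision process, which is a one-player MPG. By Lemmas \ref{lem:track} and \ref{lem:osc}, her policy converges almost surely to the set of its optimal policies. So the distance from $\pi^t$ to $\mathcal P$ tends to zero, and all large stages are balanced.

Hence, for every large $t_0$, some history of states and actions before $t_0$ has positive probability in the frozen process, makes $t_0$ balanced, and brings $\pi^{t_0}$ within $\eta'$ of $\mathcal P$. The same history has positive probability in the original dynamics, because every action is explored. It produces the same critics and policies there. Condition on this history and apply Lemma \ref{lem:track}. \hfill$\square$

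\end{document}
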